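# The Jensen-Bregman LogDet Centroid Has Asymptotically Minimal Outlier Bias among Monotone Affine Equivariant Matrix Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging covariance matrices is a basic step in clustering and indexing them. Cherian, Sra, Banerjee and Papanikolopoulos use the centroid of the Jensen-Bregman LogDet Divergence (JBLD) for this purpose, and locate it between the harmonic and arithmetic means. A single outlier can make that interval arbitrarily wide. We show that $m<n/2$ outliers among $n$ otherwise equal inputs move the centroid by a factor of at most $n/(n-2m)$, and we prove that this bias can hardly be improved.

In every dimension $d\ge2$, any rule that is Loewner monotone and affine equivariant has bias at least $(1-o(1))/(1-2\varepsilon)$ as $n\to\infty$ and $m/n\to\varepsilon<1/2$. Rules of this kind that attain the bound for every $\varepsilon$ converge to the JBLD centroid on random samples from any finite list of commuting matrices. Without equivariance, monotone rules still gain less than a factor of two. For $d\ge2\binom nm$, their least possible bias is exactly $(n+1)/(n+1-2m)$. As a by-product, no inclusion-preserving choice of ellipses approximates all symmetric planar convex bodies within a constant factor.

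## 1 Introduction

Symmetric Positive Definite (SPD) matrices describe image regions, optical flow and diffusion in tissue. Algorithms for such data repeatedly replace a collection of matrices by one representative. In the metric tree of Cherian et al. [1], each node is represented by the minimizer of $\sum_iJ_{\ell d}(X,S_i)$, where

$$J_{\ell d}(X,Y)=\log\det\frac{X+Y}{2}-\frac12\log\det(XY).$$

Theorem 13 of [1] places this centroid between the harmonic and arithmetic means of the $S_i$. However, clusters often contain corrupted or misassigned descriptors, and one such descriptor can move either endpoint arbitrarily far. We therefore ask how far the centroid itself can move, and whether another mean would move less.

**Definition 1.** *A* rule *is any map $M:(\mathcal S^d_{++})^n\to\mathcal S^d_{++}$. It is* monotone *if $S_i\le T_i$ for all $i$ implies $M(S)\le M(T)$. It is* equivariant *under an invertible matrix $G$ if*

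$$M(GS_1G^T,\dots,GS_nG^T)=GM(S)G^T,$$

*and* affine equivariant *if this holds for all such $G$. Its* bias *$\beta_m(M)$ is the least $c\ge1$ such that*

$$c^{-1}C\le M(S)\le cC$$

*whenever at least $n-m$ inputs equal the same matrix $C$. If there is no such $c$, the bias is infinite.*

Monotonicity and affine equivariance are standard axioms for matrix means [2, 3]. The first says that adding variance to the inputs never removes variance from the output. Together they ensure that relative errors in the inputs are never amplified.

For $d=1$, the median satisfies both axioms and has bias 1. For any $d$, bias 1 is also possible if monotonicity is dropped. We show that from $d=2$ onwards monotonicity forces a bias, and that the JBLD centroid determines its size.

- The centroid has bias exactly $n/(n-2m)$ (Theorem 3).
- For $d\ge2$, no monotone affine equivariant rule is asymptotically better at any fixed outlier fraction below $1/2$ (Theorem 6). Rules of this kind that match the centroid at every fraction agree with it in the large-sample limit on commuting data (Theorem 8).
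- For $d\ge2$, every monotone rule has more than half the bias of the centroid (Theorem 10). For $d\ge2\binom nm$, the optimal bias equals that of the centroid with one extra clean input (Theorem 13).

Section 2 reviews other means and the sources of our methods. Section 3 analyzes the centroid. Section 4 treats affine equivariant rules, Section 5 treats all monotone rules, and Section 6 concludes.

We write $\mathcal S^d_{++}$ for the real $d\times d$ SPD matrices, $\mathcal I$ for the identity, and $\|\cdot\|$ for the Euclidean or spectral norm. The Loewner order $A\le B$ means that $B-A$ is positive semidefinite. Throughout, $1\le m<n/2$, and $\Omega$ is the family of $m$-element subsets of $[n]=\{1,\dots,n\}$. We put

$$\varphi(t)=\frac{t-1}{t+1}.$$

A real function $h$ on an interval is *2-monotone* if $A\le B$ implies $h(A)\le h(B)$ for symmetric $2\times2$ matrices with spectra in that interval. Since inversion reverses order, $\varphi$ and $t/(t+s)$ for $s>0$ are 2-monotone on $(0,\infty)$, and $\varphi^{-1}$ is 2-monotone on $(-1,1)$.

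## 2 Related Work

Kubo and Ando [2] axiomatized means of two matrices, and Ando, Li and Mathias [3] treated geometric means of several. Lawson and Lim [4] proved that the Karcher mean, the centroid for the affine invariant Riemannian metric $D_R$, is monotone. For data with outliers, the usual alternative is the Riemannian median, which minimizes $\sum_iD_R(X,S_i)$ [5, 6]. These choices lie at opposite extremes.

**Proposition 1.** *The Karcher, Ando–Li–Mathias and log-Euclidean means have infinite bias. The Riemannian median has bias 1.*

*Proof.* The first three means have determinant $\prod_i(\det S_i)^{1/n}$, which one input can make arbitrarily large. If $n-m$ inputs equal $C$, the triangle inequality gives
$$\sum_iD_R(X,S_i)-\sum_iD_R(C,S_i)\ge(n-2m)D_R(X,C),$$
so the median is $C$. □

Existence and uniqueness of the JBLD centroid were established by Chebbi and Moakher [7] and Sra [8]. Its monotonicity follows from the theories of Pálfia [9] and Hiai and Lim [10], which also produce many other monotone means. We know of no earlier lower bound on the bias of all monotone means. The model for such a statement is Huber's theorem that the median has minimax bias among translation equivariant estimators of location [11].

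Our proofs borrow several ideas. Section 4 combines Loewner's matrix monotone functions [12, 13] with Lindeberg's replacement argument and Gauss–Radau quadrature. Section 5 draws on the adversary method of quantum query complexity:

- The averaging over disjoint pairs follows Ambainis [14].
- The signed matrix $\Gamma$ and its dual vectors are one-sided versions of those in [15, 16, 17]. Symmetry reductions of a similar kind are used for approximate counting in [18].
- Our optimal rule combines a span program [16] with the variational description of parallel sums [19].

## 3 The JBLD Centroid

### 3.1 Properties

The centroid $M_{\ell d}(S)$ is the unique SPD solution $X$ of

$$\sum_{i=1}^n(X+S_i)^{-1}=\frac n2X^{-1};\tag{1}$$

see [7, 8]. Equation (1) says that $X$ is the harmonic mean of the matrices $(X+S_i)/2$. By [10, Theorem 3.1], the solution of this equation is monotone in $S$. Uniqueness shows that it is affine equivariant. For scalars, (1) reads $\sum_i\varphi(S_i/X)=0$.

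### 3.2 Effect of Outliers

For monotone rules, the bias also controls the case in which the clean inputs differ from each other.

**Lemma 2.** *Let $M$ be monotone with $\beta_m(M)\le c$, and let $A,B\in\mathcal S^d_{++}$. If $S_i\ge A$ for at least $n-m$ indices, then $M(S)\ge A/c$. If $S_i\le B$ for at least $n-m$ indices, then $M(S)\le cB$.*

*Proof.* Replace those inputs by $A$, respectively $B$, and use monotonicity. □

**Theorem 3.** *In every dimension, $\beta_m(M_{\ell d})=n/(n-2m)$. Consequently, if $A\le S_i\le B$ for at least $n-m$ indices, with $A,B\in\mathcal S^d_{++}$, then*

$$\frac{n-2m}{n}A\le M_{\ell d}(S)\le\frac{n}{n-2m}B.$$

*Proof.* By equivariance, assume that $n-m$ inputs equal $\mathcal I$. The others satisfy $0\le(X+S_i)^{-1}\le X^{-1}$. Evaluating (1) on an eigenvector of $X$ with eigenvalue $\lambda$ gives

$$\frac n2-m\le(n-m)\frac{\lambda}{1+\lambda}\le\frac n2.$$

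Thus $(n-2m)/n\le\lambda\le n/(n-2m)$. If the other inputs equal $t\mathcal I$ and $t\to\infty$, their terms in (1) vanish and $\lambda\to n/(n-2m)$. The last claim follows from Lemma 2. □

## 4 Affine Equivariant Rules

### 4.1 Building Blocks

The first lemma gives ordered matrices $A\le B$ in which a large eigenvalue of $A$ and a small eigenvalue of $B$ may have overlapping eigenspaces.

**Lemma 4.** *Let $P,Q$ be orthogonal projections, and let $L>0$ satisfy $L\|PQ\|<1$. For all sufficiently small $\eta>0$,*

$$A:=LP+\eta(\mathcal I-P)\ \le\ L^{-1}Q+\eta^{-1}(\mathcal I-Q)=:B.$$

*Proof.* The inequality is equivalent to $\|A^{1/2}B^{-1/2}\|\le1$. As $\eta\to0$, the matrix $A^{1/2}B^{-1/2}$ tends to $LPQ$. □

**Lemma 5.** *Let $M$ be monotone and equivariant under invertible diagonal matrices. There are nondecreasing functions $f_1,\dots,f_d:(0,\infty)^n\to(0,\infty)$, homogeneous of degree one, such that*

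$$M(S)=\operatorname{diag}(f_1(x^1),\dots,f_d(x^d))\quad\text{when }S_i=\operatorname{diag}(x^1_i,\dots,x^d_i).$$

*If $M$ is affine equivariant and $d\ge2$, all the $f_a$ equal one function $f$, which is 2-monotone in each argument separately.*

*Proof.* Equivariance under diagonal sign matrices shows that $M(S)$ is diagonal. Equivariance under positive diagonal matrices shows that its $a$th entry is homogeneous of degree one in $x^a$, and of degree zero in each other $x^b$. The entry is also nondecreasing in $x^b$. Any positive vector is dominated by a multiple of any other, so the entry does not depend on $x^b$.

For an affine equivariant rule, permutation matrices show that the $f_a$ coincide. Fix $x_j$ for $j\ne i$, and let $h(t)$ be the value of $f$ at $x_i=t$. Use the inputs $S_j=x_j\mathcal I$ and $S_i=A\oplus\mathcal I_{d-2}$, where $A\in\mathcal S^2_{++}$. A rotation that diagonalizes $A$ fixes the other inputs. Hence the leading $2\times2$ block of $M(S)$ is $h(A)$, which is therefore monotone in $A$. □

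### 4.2 Optimality of the Centroid

**Theorem 6 (Lower bound).** *Let $d\ge2$, and let $M$ be monotone and affine equivariant. Then*

$$\beta_m(M)\ge\frac{1-2/n}{1-2m/n+\sqrt{2\ln n/n}}.\tag{2}$$

*In particular, if $n\to\infty$ and $m/n\to\varepsilon<1/2$, the least bias of such a rule tends to $1/(1-2\varepsilon)$, the limiting bias of the JBLD centroid.*

*Proof.* Put $c=\beta_m(M)$. Fix $0<p<1/2$, and let $\tau=\Pr[\operatorname{Bin}(n,p)>m]$. We first prove

$$c\ge\frac{1-2\tau}{1-2p}.\tag{3}$$

We may assume $c<1/(1-2p)$. Choose $L$ strictly between these two numbers.

Let $P$ and $Q$ project onto the unit vectors $(\sqrt{1-p},\sqrt p)$ and $(\sqrt{1-p},-\sqrt p)$. Then $\|PQ\|=1-2p$, so Lemma 4 supplies $\eta$ and $A\le B$. For every 2-monotone $h$ on $(0,\infty)$, the $(1,1)$ entry of $h(A)\le h(B)$ reads

$$(1-p)h(L)+p\,h(\eta)\le(1-p)h(1/L)+p\,h(1/\eta).\tag{4}$$

Let $V_1,\dots,V_n$ be independent, each equal to $L$ with probability $1-p$ and to $\eta$ otherwise. Put $U_i=1/V_i$. By Lemma 5, $\varphi\circ f$ is 2-monotone in each argument. Replace $V_i$ by $U_i$ one index at a time, applying (4) conditionally on the other coordinates. This gives

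$$\mathbb E\,\varphi(f(V))\le\mathbb E\,\varphi(f(U)).\tag{5}$$

With probability at least $1-\tau$, at least $n-m$ of the $V_i$ equal $L$. On this event the definition of bias gives $f(V)\ge L/c$ and $f(U)\le c/L$. Put $r=\varphi(L/c)=-\varphi(c/L)$. Since $|\varphi|<1$, (5) yields

$$(1-\tau)r-\tau\le-(1-\tau)r+\tau.$$

Substituting $r=(L-c)/(L+c)$ gives $(1-2\tau)L\le c$. Letting $L\uparrow1/(1-2p)$ proves (3).

Now take $p=m/n-\sqrt{\ln n/(2n)}$. If $p>0$, Hoeffding's inequality gives $\tau\le1/n$, and (2) follows. If $p\le0$, the right side of (2) is below 1. The limit statement follows from (2) and Theorem 3. □

### 4.3 Uniqueness on Commuting Data

The bias concerns only inputs that mostly coincide. Nevertheless, optimal bias determines the limiting value of a rule on arbitrary commuting data. We use the classical fact that a 2-monotone function on an open interval is continuously differentiable and has a convex derivative [12], [13, Chapter VII].

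**Lemma 7.** *Let $Z$ be a random variable with mean zero, variance $\sigma^2>0$, and $|Z|<b<1$. Let $W$ equal $b$ with probability $p=\sigma^2/(b^2+\sigma^2)$, and $-\sigma^2/b$ otherwise. Every 2-monotone $k$ on $(-1,1)$ satisfies*

$$\mathbb E\,k(-W)\le\mathbb E\,k(Z)\le\mathbb E\,k(W).$$

*Proof.* Put $a=-\sigma^2/b$. Let $q$ be the polynomial of degree at most two with $q(a)=k(a)$, $q'(a)=k'(a)$ and $q(b)=k(b)$.

The function $(k-q)'$ is convex. It vanishes at $a$ and, by Rolle's theorem, at some $\xi\in(a,b)$. It is therefore nonpositive on $[a,\xi]$ and nonnegative elsewhere. Since $k-q$ vanishes at $a$ and $b$, we get $k\le q$ on $(-1,b]$.

The variables $Z$ and $W$ have the same mean and variance, so
$$\mathbb Ek(Z)\le\mathbb Eq(Z)=\mathbb Eq(W)=\mathbb Ek(W).$$
For the other inequality, apply this to $-Z$ and the function $z\mapsto-k(-z)$. □

**Theorem 8 (Uniqueness).** *Fix $d\ge2$. Let $M_n$ be monotone affine equivariant rules with $n$ inputs such that*

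$$\limsup_{n\to\infty}\beta_{\lfloor\varepsilon n\rfloor}(M_n)\le\frac1{1-2\varepsilon}\qquad\text{for every }0<\varepsilon<\tfrac12.$$

*Let $S_1,S_2,\dots$ be drawn independently and uniformly from a list $T_1,\dots,T_N$ of commuting SPD matrices. Then $M_n(S_1,\dots,S_n)$ converges in probability to $M_{\ell d}(T_1,\dots,T_N)$.*

*Proof.* Diagonalize the list by an orthogonal matrix. By Lemma 5, we may treat each diagonal entry separately. So let the data be scalars, and let $f^{(n)}$ be the function that Lemma 5 associates with $M_n$. Rescale so that the centroid of the list is 1. Then $Z=\varphi(S_1)$ has mean zero. If its variance $\sigma^2$ is zero, all data equal 1, and the claim follows from the hypothesis by letting $\varepsilon\to0$.

Otherwise, choose $b<1$ with $|Z|<b$, and take $p<1/2$ and $W$ from Lemma 7. Let $U_i$ be independent copies of $\varphi^{-1}(W)$, independent of the samples, and put $V_i=1/U_i$. Then $V_i$ is distributed as $\varphi^{-1}(-W)$. With probability $1-p$ it equals

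$$L=\frac{b+\sigma^2}{b-\sigma^2}.$$

Fix $s>0$ and put $\psi(t)=t/(t+s)$. After the substitution $x_i=\varphi^{-1}(z_i)$, the function $\psi\circ f^{(n)}$ is 2-monotone in each $z_i$. Applying Lemma 7 one coordinate at a time gives

$$\mathbb E\,\psi(f^{(n)}(V))\le\mathbb E\,\psi(f^{(n)}(S))\le\mathbb E\,\psi(f^{(n)}(U)).$$

Let $p<\varepsilon<1/2$. With probability tending to one, at most $\lfloor\varepsilon n\rfloor$ of the $V_i$ differ from $L$. Since $\psi$ is bounded, continuous and increasing, every limit point of the middle term is at least $\psi(\rho)$ and at most $\psi(1/\rho)$, where $\rho=L(1-2\varepsilon)$.

Let $\varepsilon\downarrow p$ and then $b\uparrow1$. Both $L$ and $1/(1-2p)$ tend to $(1+\sigma^2)/(1-\sigma^2)$, so $\rho\to1$. Hence $\mathbb E\,\psi(f^{(n)}(S))\to\psi(1)$.

Use this with $s=1$ and $s=2$ in the identity

$$\frac{(t-1)^2}{(t+1)(t+2)}=\frac12-\frac{4t}{t+1}+\frac{9t}{2(t+2)}.$$

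The expectation of the left side at $t=f^{(n)}(S)$ tends to zero. That side is nonnegative, and is bounded away from zero outside every neighborhood of 1. Thus $f^{(n)}(S)\to1$ in probability. □

## 5 General Monotone Rules

We now drop equivariance. No continuity, homogeneity or symmetry in the arguments is assumed.

### 5.1 Averaging a Rule

**Lemma 9.** *Suppose that a monotone rule with bias at most $c<\infty$ exists. Then there is such a rule that is equivariant under all invertible lower triangular matrices. There is also one that is equivariant under all orthogonal matrices.*

*Proof.* Let $\mathcal K$ be the convex set of monotone rules with bias at most $c$. If $a\mathcal I\le S_i\le b\mathcal I$ for all $i$, with $a>0$, Lemma 2 gives $(a/c)\mathcal I\le M(S)\le cb\,\mathcal I$. The conditions defining $\mathcal K$ are closed, so Tychonoff's theorem shows that $\mathcal K$ is compact under pointwise convergence. Invertible matrices act on $\mathcal K$ by the continuous affine maps

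$$(G\cdot M)(S)=G\,M(G^{-1}S_1G^{-T},\dots,G^{-1}S_nG^{-T})\,G^T.$$

The Markov–Kakutani theorem says that commuting continuous affine self-maps of a nonempty compact convex set in a locally convex space have a common fixed point. The lower triangular group is solvable. Each term of its derived series acts by commuting maps on the fixed set of the next term, and that set is compact and convex. Applying the theorem repeatedly proves the first claim.

The resulting rule is homogeneous. So $e^{-\delta}S_i\le T_i\le e^\delta S_i$ for all $i$ implies $e^{-\delta}M(S)\le M(T)\le e^\delta M(S)$, and the rule is continuous. Averaging $G\cdot M$ over Haar measure on the orthogonal group proves the second claim. □

### 5.2 A Lower Bound for Every $d\ge2$

**Theorem 10.** *For $d\ge2$, every monotone rule satisfies*

$$\beta_m(M)\ge\Big(1-\frac mn\Big)\beta_m(M_{\ell d})=\frac{n-m}{n-2m}.$$

*Proof.* The leading $2\times2$ block of $M(S_1\oplus\mathcal I,\dots,S_n\oplus\mathcal I)$ defines a monotone rule with no larger bias. So assume that $d=2$ and that the bias is at most $c<\infty$. By Lemma 9, we may assume that $M$ is equivariant under lower triangular matrices. By Lemma 5, the inputs $\operatorname{diag}(x_i,y_i)$ have output $\operatorname{diag}(f(x),g(y))$. Being nondecreasing and homogeneous, $f$ and $g$ are locally Lipschitz, and hence differentiable almost everywhere.

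*A differential inequality.* Suppose that $f$ is differentiable at $x$ and $g$ at $y$. For $s,\lambda_i>0$,

$$\begin{pmatrix}x_i&sx_i\\sx_i&y_i+s^2x_i\end{pmatrix}\le\operatorname{diag}\big(x_i+s\lambda_ix_i,\ y_i+s^2x_i+sx_i/\lambda_i\big)=:\operatorname{diag}(x_i',y_i').$$

The left side is $G\operatorname{diag}(x_i,y_i)G^T$ with $G=\begin{pmatrix}1&0\\s&1\end{pmatrix}$. Apply $M$ and evaluate both quadratic forms at $(1,1)$:

$$(2s+s^2)f(x)\le f(x')-f(x)+g(y')-g(y).$$

Dividing by $s$ and letting $s\to0$ gives
$$2f(x)\le\sum_ix_i\big(\lambda_i\partial_if(x)+\partial_ig(y)/\lambda_i\big).$$
Taking the infimum over the $\lambda_i$, we obtain

$$\sqrt{\frac{f(x)}{g(y)}}\le\sum_i\sqrt{a_ib_i\frac{x_i}{y_i}},\qquad a_i=\frac{x_i\partial_if(x)}{f(x)},\quad b_i=\frac{y_i\partial_ig(y)}{g(y)}.\tag{6}$$

By Euler's identity, $a$ and $b$ are probability vectors.

*Choice of inputs.* Fix $0<\eta<1$. For each $E\in\Omega$, choose differentiability points $x^E$ of $f$ and $y^E$ of $g$ such that

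$$x^E_i,y^E_i\in[1,1+\eta]\ \text{ for }i\notin E,\qquad x^E_i<\eta,\ \ y^E_i>1/\eta\ \text{ for }i\in E.$$

Let $a^E$ and $b^E$ be the corresponding probability vectors. Lemma 2 gives $f(x^E)\ge1/c$ and $g(y^E)\le c(1+\eta)$.

For disjoint $E,F\in\Omega$, the ratio $x_i^E/y_i^F$ is at most $\eta(1+\eta)$ on $E\cup F$, and at most $1+\eta$ elsewhere. So (6) implies

$$\frac1{c(1+\eta)}\le\frac12\sum_{i\notin E\cup F}(a^E_i+b^F_i)+\sqrt\eta.$$

Average over a uniformly random disjoint pair $(E,F)$. Given either set, an index outside it avoids the other with probability $(n-2m)/(n-m)$. The right side therefore averages to at most $(n-2m)/(n-m)+\sqrt\eta$. Let $\eta\to0$. □

This has a consequence in convex geometry. John's theorem approximates every symmetric convex body by an ellipsoid within a factor $\sqrt d$ [20]. Particular constructions are known not to preserve inclusion; see [21] for the covariance matrix. The next result excludes every construction, at every finite factor.

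**Corollary 11.** *Let $d\ge2$ and $1\le\rho<\infty$. There is no inclusion-preserving map $\mathcal E$ from origin-symmetric convex bodies in $\mathbb R^d$ to centered ellipsoids such that $\mathcal E(K)\subseteq K\subseteq\rho\,\mathcal E(K)$ for all $K$.*

*Proof.* Suppose that $\mathcal E$ exists. Put $\mathcal B(C)=\{z:z^TCz\le1\}$. Let $K(S)$ be the convex hull of the points lying in at least $n-m$ of the ellipsoids $\mathcal B(S_i)$. Define $M$ by $\mathcal B(M(S))=\mathcal E(K(S))$. This rule is monotone.

If $n-m$ inputs equal $C$, then $K(S)=\mathcal B(C)$, because any two sets of $n-m$ indices intersect. Hence $C\le M(S)\le\rho^2C$, and $M/\rho$ has bias at most $\rho$. With $n=2m+1$, Theorem 10 gives $\rho\ge m+1$ for every $m$, which is impossible. □

### 5.3 The Exact Optimum in High Dimension

We use the standard decomposition of the Johnson scheme; see, for example, [22]. For a ground set with at least $2m$ elements, the real functions on its $m$-subsets form an orthogonal sum $\mathcal V_0\oplus\dots\oplus\mathcal V_m$. The space $\mathcal V_j$ is spanned by the products

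$$h(E)=\prod_{l=1}^j\big(\mathbf 1[a_l\in E]-\mathbf 1[b_l\in E]\big),\tag{7}$$

where the $2j$ elements $a_l,b_l$ are distinct. A matrix whose $(E,F)$ entry depends only on $|E\cap F|$ acts as a scalar on each $\mathcal V_j$.

We write $\mathcal V_j$ for the ground set $[n]$, and $\mathcal V_j^i$ for the ground set $[n]\setminus\{i\}$. Let $\Omega_i=\{E\in\Omega:i\notin E\}$. For a matrix $\Gamma$ indexed by $\Omega$, let $\Gamma_i$ be its principal submatrix on $\Omega_i$.

**Lemma 12.** *Given signs $\sigma_0,\dots,\sigma_m\in\{\pm1\}$, there is a symmetric matrix $\Gamma$, acting as a scalar $\gamma_j$ on each $\mathcal V_j$, such that every $\Gamma_i$ acts as $\sigma_j$ on $\mathcal V^i_j$. Moreover,*

$$|\gamma_j|\le\mu_j:=\frac{n+1-2j}{n+1-2m}.$$

*If $\sigma_j=(-1)^j$ for all $j$, then $\gamma_j=(-1)^j\mu_j$.*

*Proof.* Put $\theta_j=(m-j)/(n-2j)\in[0,1/2)$. Define the $\gamma_j$, and thereby $\Gamma$, by

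$$\gamma_m=\sigma_m,\qquad(1-\theta_j)\gamma_j+\theta_j\gamma_{j+1}=\sigma_j\quad(j<m).\tag{8}$$

Let $h$ be a product (7) that does not involve $i$, and let $R$ be the set of the $n-2j$ elements it does not use. If $h(E)\ne0$, then $|E\cap R|=m-j$. Hence

$$k(E):=h(E)\big(\theta_j-\mathbf 1[i\in E]\big)=\frac1{n-2j}\sum_{l\in R}h(E)\big(\mathbf 1[l\in E]-\mathbf 1[i\in E]\big).$$

Thus $k\in\mathcal V_{j+1}$ if $j<m$, and $k=0$ if $j=m$. We have $h\mathbf 1_{\Omega_i}=(1-\theta_j)h+k$, and $k=\theta_jh$ on $\Omega_i$. By (8), $\Gamma(h\mathbf 1_{\Omega_i})$ equals $\sigma_jh$ on $\Omega_i$, as required.

Direct substitution gives $\mu_m=1$ and $(1-\theta_j)\mu_j=1+\theta_j\mu_{j+1}$. The remaining claims follow from (8) by downward induction. □

**Theorem 13 (Exact optimum).** *Let $c^*=(n+1)/(n+1-2m)$.*

*(i) If $d\ge2\binom nm$, every monotone rule has bias at least $c^*$.*

*(ii) In every dimension, some monotone affine equivariant rule has bias at most $c^*$.*

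*Proof of (i).* Let $M$ be monotone with bias at most $c<\infty$. By Lemma 9, we may assume that it is orthogonally equivariant.

Take $\Gamma$ from Lemma 12 with $\sigma_j=(-1)^j$. Then $\|\Gamma\|=c^*$, $\Gamma\mathbf 1=c^*\mathbf 1$ and $\|\Gamma_i\|=1$. The matrix

$$\begin{pmatrix}\mathcal I&\Gamma/c^*\\\Gamma/c^*&\mathcal I\end{pmatrix}$$

is positive semidefinite and has order at most $d$. So there are two orthonormal systems $(e_E)_{E\in\Omega}$ and $(e'_F)_{F\in\Omega}$ in $\mathbb R^d$ with $\langle e_E,e'_F\rangle=\Gamma(E,F)/c^*$. The unit vectors $|\Omega|^{-1/2}\sum_Ee_E$ and $|\Omega|^{-1/2}\sum_Fe'_F$ have inner product 1. They are therefore the same vector $z$.

Let $P_i$ and $Q_i$ project onto the spans of $\{e_E:E\in\Omega_i\}$ and $\{e'_F:F\in\Omega_i\}$. Then $\|P_iQ_i\|=\|\Gamma_i\|/c^*=1/c^*$. Fix $0<L<c^*$. Lemma 4 gives matrices $A_i\le B_i$, with a common $\eta\le L$.

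The reflection $\mathcal I-2e_Ee_E^T$ commutes with every $A_i$, and hence with $M(A)$. So $e_E$ is an eigenvector of $M(A)$. For the $n-m$ indices $i\notin E$,

$$A_i\ge Le_Ee_E^T+\eta(\mathcal I-e_Ee_E^T).$$

By Lemma 2, its eigenvalue is at least $L/c$. Likewise, each $e'_F$ is an eigenvector of $M(B)$ with eigenvalue at most $c/L$. Expanding $z$ in the two systems gives

$$L/c\le z^TM(A)z\le z^TM(B)z\le c/L.$$

Thus $c\ge L$. Let $L\uparrow c^*$.

*Proof of (ii).* Define $K(E,F)=1/(n-|E\cup F|)$ for $E,F\in\Omega$. Each $K_i$ acts on $\mathcal V^i_j$ as a scalar $\kappa_j$ that does not depend on $i$. Apply Lemma 12 with signs satisfying $\sigma_j\kappa_j=|\kappa_j|$. Then $\Gamma_i$ is orthogonal, commutes with $K_i$, and satisfies $\Gamma_iK_i=|K_i|$, the matrix absolute value.

Define vectors $u_E,v_E\in\bigoplus_i\mathbb R^{\Omega_i}$ as follows. For $i\in E$, their $i$th blocks are zero. For $i\notin E$, their $i$th blocks are column $E$ of $|K_i|^{1/2}$ and of $\Gamma_i|K_i|^{1/2}$, respectively. Then

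$$\langle u_E,v_F\rangle=\sum_{i\notin E\cup F}K(E,F)=1.\tag{9}$$

We have $\|u_E\|=\|v_E\|$, and by permutation symmetry this norm does not depend on $E$. Also,

$$\sum_E\|u_E\|^2=\sum_i\operatorname{Tr}(\Gamma_iK_i)=\sum_{E,F}\Gamma(E,F)=\gamma_0|\Omega|.$$

Hence $\|u_E\|^2=\|v_E\|^2=\gamma_0\le c^*$.

For a coordinate $\alpha$ of the direct sum, let $i(\alpha)$ be its block. Define $M$ by

$$z^TM(S)z=\min\Big\{\sum_\alpha\xi_\alpha^TS_{i(\alpha)}\xi_\alpha\ :\ \xi_\alpha\in\mathbb R^d,\ \sum_\alpha u_E(\alpha)\xi_\alpha=z\ \text{ for all }E\in\Omega\Big\}.\tag{10}$$

By (9), $\xi_\alpha=v_F(\alpha)z$ is feasible for every $F$. The objective is positive definite and the constraints are linear, so the minimizer is linear in $z$. Thus (10) defines an SPD matrix. The rule is monotone because the objective is. The substitution $\xi_\alpha\mapsto G^T\xi_\alpha$ shows that it is affine equivariant.

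Suppose that $S_i=C$ for all $i\notin E$. The choice $\xi_\alpha=v_E(\alpha)z$ gives $M(S)\le c^*C$. Conversely, for any feasible $\xi$, the Cauchy–Schwarz inequality gives

$$z^TCz=\Big\|\sum_\alpha u_E(\alpha)C^{1/2}\xi_\alpha\Big\|^2\le c^*\sum_{\alpha:\,i(\alpha)\notin E}\xi_\alpha^TC\xi_\alpha.$$

Hence $C\le c^*M(S)$. □

For an approximate version of (i), the dimension need not grow with $n$.

**Corollary 14.** *Fix $d\ge2$, and let $n\to\infty$ with $m/n\to\varepsilon\in(0,1/2)$. Any monotone rules $M_n$ satisfy*

$$\liminf_{n\to\infty}\beta_m(M_n)\ge\frac1{1-2\varepsilon+3/\log_2d}.$$

*Proof.* Put $r=\lfloor\log_2d\rfloor$ and $k=\lceil\varepsilon r\rceil-1$. Split the inputs into $r$ nearly equal groups, and give all inputs in a group the same value. This defines a monotone rule with $r$ inputs. Since $k<\varepsilon r$, any $k$ groups contain at most $m$ inputs once $n$ is large.

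We have $2\binom rk\le2^r\le d$. So Theorem 13 gives $\beta_m(M_n)\ge(r+1)/(r+1-2k)$, a bound that is trivial when $k=0$. Finally, $k\ge\varepsilon r-1$ implies $1-2k/(r+1)\le1-2\varepsilon+3/(r+1)$, and $r+1>\log_2d$. □

### 5.4 Summary of Results

Table 1 collects the bounds. The optimum $c^*$ is the bias that the JBLD centroid would have with $n+1$ inputs and the same number of outliers. The rule (10) that attains it uses $n\binom{n-1}m$ auxiliary vectors, whereas the centroid solves the single matrix equation (1).

| Class of rules | Dimension | Lower bound | Upper bound |
|---|---|---|---|
| Affine equivariant | any | $1$ | $1$ |
| Monotone, affine equivariant | $d=1$ | $1$ | $1$ |
| Monotone, affine equivariant | $d\ge2$ | $\frac{n-2}{n-2m+\sqrt{2n\ln n}}$ | $c^*$ |
| Monotone | $d\ge2$ | $\frac{n-m}{n-2m}$ | $c^*$ |
| Monotone | $d\ge2\binom nm$ | $c^*$ | $c^*$ |

Table 1: Bounds on the least possible bias, where $c^*=\frac{n+1}{n+1-2m}$. The JBLD centroid has bias $\frac n{n-2m}$.

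## 6 Conclusion

JBLD was proposed as an inexpensive substitute for the Riemannian metric. Its centroid also solves an extremal problem: in every dimension $d\ge2$, it has asymptotically minimal outlier bias among monotone affine equivariant rules. Optimality at all outlier fractions also determines its values on commuting data.

Two questions remain open. We have not determined the exact finite-sample optimum for small $d$, where the bounds for rules without equivariance differ by a factor below two. We have also not determined whether Theorem 8 extends to noncommuting data.
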